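\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{fact}{Fact}
\newcommand{\F}{\mathbb{F}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\ent}{\mathsf{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}

\begin{document}
\title{The Capacity Region of the Two-User Binary Linear Deterministic Interference Channel with Full-Rank Cross Links and Any Network of Strictly Causal Relays}
\author{Claude}
\date{Autonomous unpublished manuscript}
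\maketitle

\begin{abstract}
We consider a two-user multiple-input multiple-output linear deterministic interference channel assisted by a network of strictly causal relays. The number of relays, the topology and the channel matrices are arbitrary, and the relays may be nonlinear. Over fields of characteristic two, we determine the Shannon capacity region whenever each direct cross link has rank equal to the corresponding min-cut. This holds in particular when the two cross matrices have full rank. The region is given by seven inequalities and is computable in polynomial time. Besides ordinary min-cuts, it involves a new quantity, the minimum triple cut. Vector linear relaying achieves the region, whereas time-invariant scalar relaying can fall short over every extension field. Without the condition on the cross links we obtain inner and outer bounds with an explicit gap. For acyclic wired double-unicast networks with random linear coding over large fields of any characteristic, triple cuts give the exact rate region in terms of the graph alone.
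\end{abstract}

\section{Introduction}\label{sec:intro}
Xu, Zeng, Guan and Ho \cite{Xu12} expressed the capacity region of the two-user multiple-input multiple-output (MIMO) linear deterministic interference channel (IC) through the ranks of ten matrices. Their formula allows any dependence among the channel matrices, so it can be applied to a network once a linear code has been fixed at the intermediate nodes. They did this with random linear network coding. Two questions remain. First, eight of the ten ranks become min-cuts, but the other two are not expressed in terms of the network. Second, the resulting region is only an inner bound, and their paper closes by asking for the best operations at the intermediate nodes.

Without further assumptions, the second question is as hard as general multiple-unicast network coding, and linear codes do not suffice \cite{Kamath18}. They remain insufficient when one destination knows the unwanted message \cite{Fahim17}. Thus the max-flow min-cut theorem for one flow in a linear deterministic network \cite{ADT11} has two-flow counterparts only for special classes. These include layered deterministic networks with unit link strengths \cite{Wang11} and, for degrees of freedom, layered single-antenna Gaussian networks with generic gains \cite{Shomorony13}. For an IC assisted by causal relays, Cadambe and Jafar \cite{Cadambe09} showed that relays add no degrees of freedom when the network is fully connected with generic gains. Relays do help when link strengths differ, as shown in \cite{Chaaban12} for one relay and symmetric gains.

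In this paper we answer the first question, and we answer the second for networks of characteristic two under one condition on the direct cross links. The condition is that the direct link from each source to the unintended destination has rank equal to the min-cut between them. Nothing is assumed to be layered, acyclic, symmetric or generic. The desired signals may have no direct link at all. We show that the capacity region has the same seven inequalities as the region in \cite{Xu12}. The two ranks that are not min-cuts are replaced by minimum \emph{triple cuts}. The value of a triple cut is the sum of three ordinary cut values, less the dimension of the signal space common to all three. To our knowledge, the capacity region was not previously known in this generality.

The converse rests on a new entropy inequality for triple cuts, valid for all relay functions and all finite fields. Combining several cuts in one entropy argument has precedents in wired networks \cite{Harvey06}, and our final summation of inequalities follows El Gamal and Costa \cite{Gamal82}. For achievability we use the min-max theorem for noncommutative rank \cite{Fortin04,IQS18}. It leads to cuts in which each node is labeled by a subspace of a plane. The binary plane has exactly three lines, and this is why the two bounds meet in characteristic two.

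For wired networks, a theorem of Iwata and Murota \cite{Iwata95} lets us show that scalar random coding already attains the triple cuts, in every characteristic. This turns the random coding region of \cite{Xu12} into a formula in the graph.

Section~\ref{sec:model} defines the model and the cuts. Section~\ref{sec:main} states and proves the capacity theorem. Section~\ref{sec:wired} treats wired double-unicast networks, and Section~\ref{sec:conclusion} concludes.

\emph{Notations}: $\F_q$ is the field with $q$ elements and $\overline{\F}_q$ is its algebraic closure. Entropy is written $\ent(\cdot)$. Rates and entropies are in units of $\log q$. Boldface lower-case letters denote vectors, and $\langle\cdot\rangle$ denotes linear span.

\section{System Model}\label{sec:model}
The node set $V$ consists of sources $s_1,s_2$, destinations $t_1,t_2$ and a finite set $V_r$ of relays. At time $\tau$, node $v$ sends $\bx_v[\tau]\in\F_q^{m_v}$ and receives
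\begin{equation}\label{eq:network}
\by_v[\tau]=\sum_{u\in V}G_{vu}\bx_u[\tau]\in\F_q^{n_v}.
\end{equation}
The matrices $G_{vu}$ are fixed and known to all nodes. Sources do not receive ($n_{s_i}=0$) and destinations do not transmit ($m_{t_i}=0$). We abbreviate $\by_{t_i}$ to $\by_i$.

In a code of length $N$, source $s_i$ encodes a uniform message $W_i$ of rate $R_i$, and $t_i$ estimates it from $\by_i^N$. The two messages are independent. Relays are full-duplex and \emph{strictly causal}: $\bx_v[\tau]$ is an arbitrary function of $\by_v[1],\dots,\by_v[\tau-1]$. The capacity region $\cC$ is the closure of the set of rate pairs achievable with vanishing average error probability.

For $\Omega\subseteq V$, the value of the cut into $\Omega$ is
\[
c(\Omega)=\rank\,(G_{vu})_{v\in\Omega,\,u\notin\Omega}.
\]
For nonempty $S,T\subseteq\{1,2\}$, the min-cut $k_{S-T}$ is the least $c(\Omega)$ over sets $\Omega$ that contain $t_i$ for all $i\in T$ and do not contain $s_j$ for any $j\in S$. The ranks of the direct cross links are
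\[
d_{1-2}=\rank G_{t_2s_1},\qquad d_{2-1}=\rank G_{t_1s_2}.
\]
We call the cross links \emph{saturated} if $d_{1-2}=k_{1-2}$ and $d_{2-1}=k_{2-1}$. Since $d_{1-2}\le k_{1-2}\le\min\{m_{s_1},n_{t_2}\}$, cross matrices of full rank are saturated, whatever the rest of the network is. In the shift-matrix model of \cite{ADT11}, it suffices that each cross link is a strongest link leaving its source or a strongest link entering its destination.

To define triple cuts, regard every transmitted or received symbol as a linear functional of $\bx=(\bx_v)_{v\in V}$. Let $\cX_\Omega$ be the span of the symbols transmitted by nodes in $\Omega$. Let $\cL_\Omega$ be the span of the symbols transmitted or received by those nodes. Then
\begin{equation}\label{eq:dimL}
\dim\cL_\Omega=\dim\cX_\Omega+c(\Omega).
\end{equation}
A \emph{triple cut for user 1} consists of sets $A,B,C\subseteq V$ such that
\[
s_1\in A,\qquad t_1\in B,\qquad s_2,t_2\in C,
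\]
and all three pairwise intersections equal one set $O\subseteq V_r$. The sets need not cover $V$. The value of the triple cut is
\begin{equation}\label{eq:triple}
c(A)+c(B)+c(C)-j,\qquad j=\dim(\cL_A\cap\cL_B\cap\cL_C)-\dim\cX_O.
\end{equation}
Let $\mu_1$ be the least such value. Define $\mu_2$ by exchanging the two users.

\section{Main Results}\label{sec:main}
Let $\cP(\rho_1,\rho_2)$ be the set of nonnegative pairs $(R_1,R_2)$ satisfying
\begin{align}
R_1&\le k_{1-1}\label{eq:1}\\
R_2&\le k_{2-2}\label{eq:2}\\
R_1+R_2&\le k_{12-1}+k_{2-12}-\rho_2\label{eq:3}\\
R_1+R_2&\le k_{12-2}+k_{1-12}-\rho_1\label{eq:4}\\
R_1+R_2&\le \mu_1+\mu_2-\rho_1-\rho_2\label{eq:5}\\
2R_1+R_2&\le k_{12-1}+k_{1-12}+\mu_2-\rho_1-\rho_2\label{eq:6}\\
R_1+2R_2&\le k_{12-2}+k_{2-12}+\mu_1-\rho_1-\rho_2.\label{eq:7}
\end{align}

\begin{theorem}\label{thm:main}
If $q$ is a power of two and the cross links are saturated, then
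\[
\cC=\cP(k_{1-2},k_{2-1}).
\]
Relay functions that are linear over $\F_2$ suffice, and the region can be computed in deterministic polynomial time.
\end{theorem}

The equality follows from two bounds that do not need saturation.

\begin{theorem}\label{thm:bounds}
For every network \eqref{eq:network}, $\cC\subseteq\cP(d_{1-2},d_{2-1})$. If $q$ is a power of two, then also $\cP(k_{1-2},k_{2-1})\subseteq\cC$.
\end{theorem}

We first recall the case without relays. For a channel $\by_i=H_{i1}\bx_1+H_{i2}\bx_2$, $i=1,2$, put
\[
\Gamma_1=\begin{bmatrix}H_{11}&H_{12}\\H_{21}&0\end{bmatrix},\qquad
\Gamma_2=\begin{bmatrix}H_{22}&H_{21}\\H_{12}&0\end{bmatrix}.
\]
We pair ten matrices with ten cut values as follows, where $i,j\in\{1,2\}$:
\begin{equation}\label{eq:ten}
H_{ij}\leftrightarrow k_{j-i},\qquad
[\,H_{i1}\ \ H_{i2}\,]\leftrightarrow k_{12-i},\qquad
\begin{bmatrix}H_{1j}\\H_{2j}\end{bmatrix}\leftrightarrow k_{j-12},\qquad
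\Gamma_i\leftrightarrow\mu_i.
\end{equation}

\begin{lemma}[\cite{Xu12,Gamal82}]\label{lem:IC}
Over any finite field, the capacity region of this channel is obtained from $\cP(k_{1-2},k_{2-1})$ by replacing each cut value with the rank of its matrix in \eqref{eq:ten}.
\end{lemma}

This is the formula of \cite[Theorem 1]{Xu12}. Over a finite field it is the region of \cite{Gamal82} evaluated at uniform inputs, which maximize all of its entropy terms.

We next describe all ten cut values in one way. Let $\F$ be a field containing $\F_q$, and let $E=\F^h$ with $h\in\{1,2\}$. A \emph{labeling} $U$ assigns a subspace $U_v\subseteq E$ to each node. With $G=(G_{vu})$, the map $G\otimes I_E$ induces
\[
G_U:\ \bigoplus_{u\in V}\F^{m_u}\otimes U_u\ \longrightarrow\ \bigoplus_{v\in V}\F^{n_v}\otimes(E/U_v).
\]
Put $\kappa(U)=\rank G_U$. In the same way, an end-to-end matrix $H=(H_{ij})$ induces a map $H_U$ that depends only on the four terminal labels.

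For $h=1$ we have $\kappa(U)=c(\{v:U_v=0\})$. Given $S$ and $T$, label the sources in $S$ and the destinations outside $T$ by $E$, and label the other terminals by $0$. Then $H_U$ is the submatrix of $H$ from $S$ to $T$. The minimum of $\kappa(U)$ over relay labels is $k_{S-T}$, because adding a source to $\Omega$ or removing a destination from it cannot increase $c(\Omega)$.

For $h=2$, consider the lines $\alpha=\langle(1,1)\rangle$, $\beta=\langle(0,1)\rangle$ and $\gamma=\langle(1,0)\rangle$, and set
\begin{equation}\label{eq:labels}
U_{s_1}=\alpha,\qquad U_{t_1}=\beta,\qquad U_{s_2}=U_{t_2}=\gamma.
\end{equation}
These labels describe two runs of the network. The first has input $(\bx_1,\bx_2)$ and is read at $t_1$. The second has input $(\bx_1,0)$ and is read at $t_2$. Hence $H_U=\Gamma_1$. Exchanging the users gives $\Gamma_2$.

\begin{lemma}\label{lem:labels}
With the terminal labels \eqref{eq:labels}, the minimum of $\kappa(U)$ over relay labels in $\{0,\alpha,\beta,\gamma,E\}$ is $\mu_1$.
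\end{lemma}
\begin{IEEEproof}
Let $A$, $B$ and $C$ be the sets of nodes whose labels are contained in $\alpha$, $\beta$ and $\gamma$, respectively. This is a bijection between such labelings and triple cuts, with $O=\{v:U_v=0\}$. Put $m=\sum_vm_v$. The domain of $G_U$ has dimension
\[
2m-\dim\cX_A-\dim\cX_B-\dim\cX_C+\dim\cX_O.
\]
Its kernel consists of the pairs $(\bx,\bx')$ with $\bx-\bx'\in\cL_A^\perp$, $\bx\in\cL_B^\perp$ and $\bx'\in\cL_C^\perp$, where $\perp$ denotes the annihilator. This space is isomorphic to the kernel of the summation map $\cL_A^\perp\oplus\cL_B^\perp\oplus\cL_C^\perp\to\F^m$. The image of that map is $(\cL_A\cap\cL_B\cap\cL_C)^\perp$, so
\[
\dim\ker G_U=2m-\dim\cL_A-\dim\cL_B-\dim\cL_C+\dim(\cL_A\cap\cL_B\cap\cL_C).
\]
Subtracting and using \eqref{eq:dimL} shows that $\kappa(U)$ equals \eqref{eq:triple}.
\end{IEEEproof}

\subsection{Achievability}\label{sec:ach}
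Suppose that each antenna carries a vector of length $\ell$ over $\F$, and that relay $v$ applies a matrix $K_v\in\F^{\ell m_v\times\ell n_v}$. Let $K$ be the block-diagonal matrix of the $K_v$. Write $G_{ts},G_{tr},G_{rs},G_{rr}$ for the blocks of $G\otimes I_\ell$ among sources, relays and destinations. Call $K$ \emph{admissible} if $I-KG_{rr}$ is invertible, and in that case put
\[
H(K)=G_{ts}+G_{tr}(I-KG_{rr})^{-1}KG_{rs}.
\]
Call a subspace of $E$ \emph{rational} if it has a basis in $\F_q^h$.

\begin{lemma}\label{lem:rank}
Fix rational terminal labels, and let $\lambda$ be the minimum of $\kappa(U)$ over rational relay labels.
\begin{enumerate}
\item[(i)] For every $\ell$ and every admissible $K$ over any extension of $\F_q$, $\rank H(K)_U\le\ell\lambda$.
\item[(ii)] Equality holds for some $\ell\ge1$ and some admissible $K$ over $\overline{\F}_q$.
\item[(iii)] For $q=2$, $\lambda$ is computable in deterministic polynomial time.
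\end{enumerate}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:rank}.
\end{IEEEproof}

Each of the ten matrices in \eqref{eq:ten} has its own value of $\lambda$. For the first eight it is the corresponding min-cut. Denote the values for $\Gamma_1,\Gamma_2$ by $\lambda_1,\lambda_2$. Let $\cP_{\rm lin}$ be $\cP(k_{1-2},k_{2-1})$ with each $\mu_i$ replaced by $\lambda_i$. We show that $\cP_{\rm lin}$ is achievable for every $q$.

\emph{One choice of $K$ for all ten ranks.} By taking direct sums, equality in Lemma~\ref{lem:rank} passes from $\ell$ to its multiples. We may therefore use one $\ell$ for all ten matrices. For each matrix, the admissible $K$ attaining equality form a nonempty Zariski-open set. These ten sets have a common point $K$. Its entries lie in a finite field $\F=\F_{q^e}$.

\emph{Causality.} Identify $e$ successive symbols on an antenna with an element of $\F$, and group $\ell$ such elements into a block. In each block, relay $v$ sends $K_v$ times what it received in the previous block. It sends zero in the first block. With $D$ denoting the block delay, the transfer matrix is $H(DK)$. Its entries are rational functions of $D$ with no pole at $0$ or $1$. Each of the ten matrices has rank at least $\ell\lambda$ over $\F(D)$, as is seen by setting $D=1$. By Lemma~\ref{lem:rank}(i), its rank is exactly $\ell\lambda$.

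\emph{Reduction to a memoryless channel.} Reset the relays after every $M$ blocks. The terminals then see a memoryless linear deterministic IC over $\F$, given by multiplication by $H(DK)$ modulo $D^M$. A matrix over $\F[[D]]$ with nonzero Smith invariants $D^{a_1},\dots,D^{a_r}$ induces, modulo $D^M$, a map of $\F$-rank
\begin{equation}\label{eq:smith}
\sum_{i=1}^r\max\{M-a_i,0\}=Mr-O(1).
\end{equation}
Thus the ten ranks, divided by $M\ell$, converge to their values of $\lambda$ as $M\to\infty$. Apply Lemma~\ref{lem:IC}. Its normalized right-hand sides are nonnegative and converge to those of $\cP_{\rm lin}$. Hence $(1-\epsilon)\cP_{\rm lin}$ is achievable for every $\epsilon\in(0,1)$, and $\cP_{\rm lin}\subseteq\cC$.

For $q=2$, the rational subspaces of the plane are exactly $0,\alpha,\beta,\gamma,E$. Lemma~\ref{lem:labels} gives $\lambda_i=\mu_i$, so $\cP_{\rm lin}=\cP(k_{1-2},k_{2-1})$.

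For $q=2^a$, regard the network as a binary network with $a$ times as many antennas. For cuts and triple cuts, $G_U$ is the same additive map in both descriptions. All cut values are therefore multiplied by $a$, as are the rates. This proves the inner bound of Theorem~\ref{thm:bounds} with $\F_2$-linear relays. Lemma~\ref{lem:rank}(iii) gives the computational claim of Theorem~\ref{thm:main}.

\subsection{Proof of the converse}
Let $q$ be arbitrary and fix a code of length $N$. All signals are functions of $(W_1,W_2)$. For a space $\cQ$ of functionals, let $\cQ[\tau]$ denote their values at $\bx[\tau]$, and let $\cQ^\tau=(\cQ[1],\dots,\cQ[\tau])$. Let $W_\Omega$ denote the messages of the sources in $\Omega$. By strict causality,
\begin{equation}\label{eq:causal}
\cX_\Omega[\tau]\ \text{ is a function of }\ (\cL_\Omega^{\tau-1},W_\Omega).
\end{equation}

\begin{lemma}\label{lem:onecut}
For $\Omega\subseteq V$ and any finite, possibly empty, family of subspaces $\cQ_i\subseteq\cL_\Omega$,
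\[
\ent(\cL_\Omega^N\mid W_\Omega)\le\sum_i\sum_{\tau=1}^N\ent(\cQ_i[\tau]\mid\cL_\Omega^{\tau-1},W_\Omega)
+N\Big(c(\Omega)-\dim\frac{\cX_\Omega+\sum_i\cQ_i}{\cX_\Omega}\Big).
\]
\end{lemma}
\begin{IEEEproof}
Expand the left side over time by the chain rule. At time $\tau$, $\cX_\Omega[\tau]$ is known by \eqref{eq:causal}. Once the $\cQ_i[\tau]$ are also given, $\cL_\Omega[\tau]$ is specified by $\dim\cL_\Omega-\dim(\cX_\Omega+\sum_i\cQ_i)$ further symbols. Now use \eqref{eq:dimL}.
\end{IEEEproof}

The next lemma is the main step. It bounds everything received at $t_1$ by a triple cut and the interference left at $t_2$.

\begin{lemma}\label{lem:triple}
Every code satisfies
\[
\ent(\by_1^N)\le\ent(\by_2^N\mid W_2)+N(\mu_1-d_{1-2}).
\]
\end{lemma}
\begin{IEEEproof}
Take a triple cut $(A,B,C)$ of value $\mu_1$, with $O$ and $j$ as in \eqref{eq:triple}. Define
\[
\cJ=\cL_A\cap\cL_B\cap\cL_C,\qquad \cZ=\cJ\cap\cX_B,\qquad z=\dim\cZ-\dim\cX_O,
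\]
\[
\Delta=\sum_{\tau=1}^N\ent(\cZ[\tau]\mid\cJ^{\tau-1}).
\]
We have $\cL_O\subseteq\cJ$ and $\cX_O\subseteq\cZ$. Since $O$ contains no source, $\cJ^{\tau-1}$ determines $\cX_O[\tau]$. Therefore
\begin{equation}\label{eq:Delta}
\Delta\le Nz.
\end{equation}
We apply Lemma~\ref{lem:onecut} to each of the three sets.

For $B$, use the subspace $\cJ$. The set $B$ contains no source, so $\cL_B^{\tau-1}$ determines both $\cJ^{\tau-1}$ and $\cZ[\tau]$. Hence
\[
\sum_\tau\ent(\cJ[\tau]\mid\cL_B^{\tau-1})\le\sum_\tau\ent(\cJ[\tau]\mid\cJ^{\tau-1},\cZ[\tau])=\ent(\cJ^N)-\Delta.
\]
Also $\dim((\cX_B+\cJ)/\cX_B)=\dim\cJ-\dim\cZ=j-z$. As $t_1\in B$, we obtain
\begin{equation}\label{eq:B}
\ent(\by_1^N)\le\ent(\cJ^N)-\Delta+N\big(c(B)-j+z\big).
\end{equation}

For $A$, use the subspace $\cZ$. Since $A\cap B=O$, we have $\cZ\cap\cX_A=\cX_O$, so $\dim((\cX_A+\cZ)/\cX_A)=z$. As $\cJ\subseteq\cL_A$ and $W_A=W_1$, we obtain
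\begin{equation}\label{eq:A}
\ent(\cJ^N\mid W_1)\le\Delta+N\big(c(A)-z\big).
\end{equation}

For $C$, use the two subspaces $\cZ$ and $\cL_{\{t_2\}}$. As before, $\dim((\cX_C+\cZ)/\cX_C)=z$. Since $s_1\notin B\cup C$, no functional in $\cX_C+\cZ$ involves $\bx_{s_1}$. The restriction of $\cL_{\{t_2\}}$ to the coordinates of $\bx_{s_1}$ has dimension $d_{1-2}$. So adding $\cL_{\{t_2\}}$ raises the dimension by at least $d_{1-2}$. Moreover, $\cL_C^{\tau-1}$ determines $\cJ^{\tau-1}$ and $\by_2^{\tau-1}$, and $W_C=W_2$. This gives
\begin{equation}\label{eq:C}
\ent(\cJ^N\mid W_2)\le\Delta+\ent(\by_2^N\mid W_2)+N\big(c(C)-z-d_{1-2}\big).
\end{equation}

Finally, the messages are independent, so $I(\cJ^N;W_1)\le I(\cJ^N;W_1\mid W_2)\le\ent(\cJ^N\mid W_2)$. That is,
\begin{equation}\label{eq:ind}
\ent(\cJ^N)\le\ent(\cJ^N\mid W_1)+\ent(\cJ^N\mid W_2).
\end{equation}
Adding \eqref{eq:B}--\eqref{eq:ind} yields
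\[
\ent(\by_1^N)\le\ent(\by_2^N\mid W_2)+N(\mu_1-d_{1-2})+\Delta-Nz,
\]
and \eqref{eq:Delta} finishes the proof.
\end{IEEEproof}

Now consider codes with vanishing error probability, and put
\[
I_1=\ent(\by_2^N\mid W_2)/N,\qquad I_2=\ent(\by_1^N\mid W_1)/N.
\]
Fano's inequality gives $NR_1\le\ent(\by_1^N)-NI_2+o(N)$ and $NR_1\le\ent(\by_1^N\mid W_2)+o(N)$. Up to terms that vanish with $N$, it follows that
\begin{align}
R_1&\le k_{1-1}\label{eq:c0}\\
R_1+I_2&\le k_{12-1}\label{eq:ca}\\
R_1-I_1&\le k_{1-12}-d_{1-2}\label{eq:cb}\\
R_1+I_2-I_1&\le\mu_1-d_{1-2}.\label{eq:cc}
\end{align}
For \eqref{eq:c0} and \eqref{eq:ca}, apply Lemma~\ref{lem:onecut} with the empty family to a minimum cut, chosen to contain $s_2$ in the first case. For \eqref{eq:cb}, take a cut $\Omega$ of value $k_{1-12}$ that contains $s_2,t_1,t_2$ but not $s_1$. Apply Lemma~\ref{lem:onecut} with the subspace $\cL_{\{t_2\}}$, whose dimension modulo $\cX_\Omega$ is at least $d_{1-2}$. Inequality \eqref{eq:cc} follows from Lemma~\ref{lem:triple}.

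Let a prime denote the same inequality with the users exchanged. The terms $I_1,I_2$ cancel in each of the following sums:
\begin{itemize}
\item \eqref{eq:ca} and \eqref{eq:cb}$'$ give \eqref{eq:3};
\item \eqref{eq:cc} and \eqref{eq:cc}$'$ give \eqref{eq:5};
\item \eqref{eq:ca}, \eqref{eq:cb} and \eqref{eq:cc}$'$ give \eqref{eq:6}.
\end{itemize}
Here $(\rho_1,\rho_2)=(d_{1-2},d_{2-1})$. Inequalities \eqref{eq:2}, \eqref{eq:4} and \eqref{eq:7} follow by symmetry. This proves Theorem~\ref{thm:bounds}, and with it Theorem~\ref{thm:main}.

\subsection{Discussion}
Without relays the cross links are always saturated, and Theorem~\ref{thm:main} reduces to the formula of \cite{Xu12} in characteristic two. In general, the distance from saturation bounds the gap between the two regions in Theorem~\ref{thm:bounds}.

\begin{corollary}\label{cor:gap}
Let $q$ be a power of two, $\delta_1=k_{1-2}-d_{1-2}$ and $\delta_2=k_{2-1}-d_{2-1}$. If $(R_1,R_2)\in\cP(d_{1-2},d_{2-1})$, then $(\max\{R_1-\delta_1,0\},\max\{R_2-\delta_2,0\})\in\cC$.
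\end{corollary}
\begin{IEEEproof}
If both coordinates are positive, substitution in \eqref{eq:1}--\eqref{eq:7} shows that the pair lies in $\cP(k_{1-2},k_{2-1})$. Otherwise only one user transmits, at a rate of at most $k_{i-i}$. The relays of Section~\ref{sec:ach} support that rate.
\end{IEEEproof}

The first example shows that ordinary min-cuts do not determine how much a relay helps.

\begin{example}
Let $q=2$ and $0\le r\le m$. Source $s_1$ sends $\mathbf u,\mathbf p\in\F_2^m$ and source $s_2$ sends $\mathbf w\in\F_2^m$. One relay $v$ hears the first $r$ coordinates of $\mathbf u+\mathbf w$ and sends $\mathbf f\in\F_2^m$. The outputs are
\[
\by_1=(\mathbf u+\mathbf w,\ \mathbf f+\mathbf p),\qquad \by_2=\mathbf f+\mathbf p+\mathbf w.
\]
The direct channel from any set of sources to any set of destinations has full rank. So the cross links are saturated, and no $k_{S-T}$ depends on $r$. For a relay matrix $K$, elimination gives $\rank\Gamma_1=2m\ell+\rank K$ and $\rank\Gamma_2=2m\ell$. Hence $\mu_1=2m+r$ and $\mu_2=2m$. The capacity region is
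\[
R_2\le m,\qquad R_1+R_2\le2m,\qquad R_1+2R_2\le2m+r.
\]
The last bound comes from $A=\{s_1,v\}$, $B=\{t_1\}$, $C=\{s_2,t_2\}$. The three cut values are $r$, $2m$ and $m$, and the common space is spanned by the $m$ coordinates of $\mathbf f+\mathbf p$.
\end{example}

The second example shows that vector operations cannot be replaced by time-invariant scalar operations over a larger field.

\begin{example}
Let $q=2$. Source $s_1$ sends $\mathbf u,\mathbf p\in\F_2^3$ and source $s_2$ sends $\mathbf w\in\F_2^3$. For $i=1,2,3$, relay $i$ hears $u_i+w_i$ and sends $f_i$. With $P$ the cyclic shift $\mathbf e_i\mapsto\mathbf e_{i+1}$, the outputs are
\[
\by_1=(\by',\by'')=(\mathbf u+\mathbf w+P^T\mathbf u,\ \mathbf f+P\mathbf p),\qquad \by_2=\mathbf f+\mathbf p.
\]
Both cross matrices have full rank. If the relays apply $\Xi=\operatorname{diag}(\xi_1,\xi_2,\xi_3)$, then eliminating $\mathbf p$ and $\mathbf w$ identifies $\ker\Gamma_1$ with the kernel of
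\[
\Sigma=P\Xi+\Xi P^T=\begin{bmatrix}0&\xi_1&\xi_3\\ \xi_1&0&\xi_2\\ \xi_3&\xi_2&0\end{bmatrix}.
\]

Suppose the $\xi_i$ are strictly causal time-invariant scalar filters over a common extension field. They commute, so $\det\Sigma=2\xi_1\xi_2\xi_3=0$ and $\rank\Gamma_1\le8$. Over $M$ symbols, \eqref{eq:smith} bounds this rank by $8M$, while both cross ranks are $3M$. Lemma~\ref{lem:IC} gives $R_1+2R_2\le8$ for the induced channel, for every $M$.

Now use blocks of two bits and $\xi_i=DK_i$, where
\[
K_1=I_2,\qquad K_2=\begin{bmatrix}1&1\\0&1\end{bmatrix},\qquad K_3=\begin{bmatrix}1&0\\1&1\end{bmatrix}.
\]
The equation $\Sigma\mathbf u=0$ gives $u_2=K_3u_3$, $u_1=K_2u_3$ and $(K_2K_3+K_3K_2)u_3=0$. Since $K_2K_3+K_3K_2=I_2$, the matrix $\Sigma$ is $D$ times an invertible matrix. Let $s_1$ send $\mathbf p=\Xi\mathbf u$. Then $\by_2=\Xi\mathbf w$ and $\by''+\Xi\by'=\Sigma\mathbf u$. So $(3,3)$ is achievable, and it has $R_1+2R_2=9$.
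\end{example}

\section{The Random Coding Region of Double-Unicast Networks}\label{sec:wired}
Consider a directed acyclic multigraph with unit-capacity edges, in which sources have no incoming edges and destinations have no outgoing edges. This is the special case of \eqref{eq:network} in which each edge is one transmitted symbol of its tail and one received symbol of its head.

Here $c(\Omega)$ is the number of edges entering $\Omega$, and $\cL_\Omega$ is spanned by the edges with an end in $\Omega$. An edge that meets each of $A$, $B$ and $C$ has an end in two of them, and hence in $O$. Thus $\cL_A\cap\cL_B\cap\cL_C=\cL_O$, and
\begin{equation}\label{eq:wired}
\mu_i=\min\big\{c(A)+c(B)+c(C)-c(O)\big\},
\end{equation}
where the minimum is over triple cuts for user $i$.

\begin{lemma}\label{lem:wired}
If the local coefficients of a scalar linear code on this graph are independent indeterminates over $\F_q$, then $\rank\Gamma_i=\mu_i$ for $i=1,2$.
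\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:wired}.
\end{IEEEproof}

\begin{theorem}\label{thm:wired}
Fix such a graph. Let the intermediate nodes use independent uniform coefficients from $\F_q$, which are then fixed and known to the terminals. With probability tending to one as $q\to\infty$, in any characteristic, the capacity region of the induced IC is $\cP(k_{1-2},k_{2-1})$, with $\mu_i$ given by \eqref{eq:wired}.

Moreover, consider any linear network code of vector length $\ell$ with $\rank H_{21}=\ell k_{1-2}$ and $\rank H_{12}=\ell k_{2-1}$. The capacity region of its induced IC, divided by $\ell$, is contained in $\cP(k_{1-2},k_{2-1})$.
\end{theorem}
\begin{IEEEproof}
By Lemmas~\ref{lem:labels} and \ref{lem:rank}(i), each of the ten ranks is at most $\ell$ times its cut value. Only the two cross ranks enter Lemma~\ref{lem:IC} with a negative sign. This proves the second statement.

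For indeterminate scalar coefficients, the first eight ranks equal the min-cuts by Menger's theorem, as in \cite{Koetter03}. The last two equal $\mu_1,\mu_2$ by Lemma~\ref{lem:wired}. Each rank is witnessed by a nonzero minor whose degree is bounded in terms of the graph. By the Schwartz--Zippel lemma, all ten minors are nonzero with probability $1-O(1/q)$. Now apply Lemma~\ref{lem:IC}.
\end{IEEEproof}

\subsection{Comparison with Existing Results}
Huang and Ramamoorthy \cite{Huang11} derived achievable regions from an analysis of the min-cuts. The region of \cite{Xu12} contains theirs, but it is stated through $\rank\Gamma_1$ and $\rank\Gamma_2$. Theorem~\ref{thm:wired} evaluates that region. The following example shows that the min-cuts alone could not do so.

\begin{example}
The first network has two relays. One has two edges from $s_1$, one edge from $s_2$ and one edge to each destination. The other has one edge from each source, two edges to $t_1$ and one edge to $t_2$. The second network has relays $u,u',v,v'$ and edges
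\[
s_1t_1;\qquad s_2u,\ ut_1,\ uu',\ s_1u',\ u't_2;\qquad s_1v,\ s_2v,\ vv',\ v't_1,\ v't_2.
\]
In both networks, $k_{j-i}=2$ for all $i,j$, $k_{12-1}=k_{1-12}=3$, $k_{12-2}=k_{2-12}=2$ and $k_{12-12}=4$. Ranks add over the listed components. This gives $\mu_2=4$ in both networks, while $\mu_1=2+2$ in the first and $\mu_1=1+2+2$ in the second. Inequality \eqref{eq:7} reads $R_1+2R_2\le\mu_1$. So the random coding region contains $(1,2)$ only in the second network.
\end{example}

\section{Conclusion}\label{sec:conclusion}
We determined the capacity region of the two-user MIMO linear deterministic IC with any network of strictly causal relays, in characteristic two and with saturated cross links. Vector linear relaying is optimal among all codes, and the converse uses triple cuts in addition to ordinary cuts. The same triple cuts describe the random coding region of acyclic wired double-unicast networks.

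Two cases are not settled here. In odd characteristic the rational plane has more than three lines, and we prove only $\cP_{\rm lin}\subseteq\cC\subseteq\cP(d_{1-2},d_{2-1})$. When the cross links are not saturated, relays can lower the cross ranks below the min-cuts. That case contains the general double-unicast problem, and for it we give only the bounds of Theorem~\ref{thm:bounds} and Corollary~\ref{cor:gap}.

\appendices
\section{Proof of Lemma \ref{lem:rank}}\label{app:rank}
We use the following theorem on noncommutative rank. It is usually stated for square matrices, and the rectangular case follows by padding with zeros.

\begin{fact}[\cite{Fortin04,IQS18}]\label{fact:nc}
Let $\cB$ be a linear space of linear maps $\cD\to\cD'$ between finite-dimensional spaces over an algebraically closed field $\F$. For a subspace $\cW\subseteq\cD$, let $\cB\cW$ be the span of its images, and put
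\[
f(\cW)=\dim\cD-\dim\cW+\dim\cB\cW,\qquad \nu=\min_{\cW}f(\cW).
\]
For some $\ell\ge1$, the space $\cB\otimes\F^{\ell\times\ell}$ contains a map of rank $\ell\nu$. If $\cB$ is given by a spanning set of matrices over $\F_2$, then $\nu$ is computable in deterministic polynomial time.
\end{fact}

\emph{Linearization.} Write $G$ also for $G\otimes I_E$. Define
\[
\cD_s=\bigoplus_{i=1}^2\F^{m_{s_i}}\otimes U_{s_i},\qquad
\cD_r=\bigoplus_{v\in V_r}\F^{m_v}\otimes E,\qquad
\cD_t=\bigoplus_{i=1}^2\F^{n_{t_i}}\otimes(E/U_{t_i}).
\]
Put $\cD=\cD_s\oplus\cD_r$, $\cD'=\cD_t\oplus\cD_r$ and $g=\dim\cD_r$. For $\bx=(\bx_s,\bx_r)\in\cD$, let $\pi\bx\in\cD_t$ be the destination part of $G\bx$ modulo the destination labels. Define
\[
M_0\bx=(\pi\bx,\ \bx_r),\qquad M_K\bx=\big(0,\ (-K_v(G\bx)_v)_{v\in V_r}\big).
\]
Let $\cB$ be spanned by $M_0$ and all $M_K$ of vector length one. The elements of $\cB\otimes\F^{\ell\times\ell}$ are the maps $M_0\otimes Z+M_K$, with $Z\in\F^{\ell\times\ell}$ and $K$ of vector length $\ell$. For admissible $K$, the relay-to-relay block of $M_0\otimes I_\ell+M_K$ is the invertible map $(I-KG_{rr})\otimes I_E$. Its Schur complement is $H(K)_U$. Therefore
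\begin{equation}\label{eq:schur}
\rank(M_0\otimes I_\ell+M_K)=\ell g+\rank H(K)_U.
\end{equation}

For a labeling $U$, put $\cQ_U=\bigoplus_{v\in V_r}\F^{m_v}\otimes U_v\subseteq\cD_r$. The domain of $G_U$ is $\cD_s\oplus\cQ_U$, so
\begin{equation}\label{eq:count}
\dim\cD-\dim\ker G_U+\dim\cQ_U=g+\kappa(U).
\end{equation}

\emph{Part (i).} Choose a rational $U$ with $\kappa(U)=\lambda$. Every map in $\cB$ sends $\ker G_U$ into $0\oplus\cQ_U$. By \eqref{eq:count}, every map in $\cB\otimes\F^{\ell\times\ell}$ has rank at most $\ell(g+\lambda)$. This holds over any extension field, so \eqref{eq:schur} proves (i). It also shows that $\nu\le g+\lambda$.

\emph{The reverse inequality.} Let $\F=\overline{\F}_q$. Since $\cB(\cW+\cW')=\cB\cW+\cB\cW'$ and $\cB(\cW\cap\cW')\subseteq\cB\cW\cap\cB\cW'$, we have
\[
f(\cW+\cW')+f(\cW\cap\cW')\le f(\cW)+f(\cW').
\]
The minimizers of $f$ are therefore closed under sums, and there is a unique largest minimizer $\cW$. The space $\cB$ is spanned by matrices over $\F_q$. By uniqueness, $\cW$ is invariant under the coordinatewise Frobenius map $\xi\mapsto\xi^q$.

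For a relay $v$, regard $(G\bx)_v$ as an $n_v\times h$ matrix. Let $U_v\subseteq E$ be the span of the rows of these matrices over all $\bx\in\cW$. This subspace is also Frobenius-invariant. Its reduced row echelon basis thus has entries in $\F_q$, so $U$ is rational.

The $K_v$ range independently over all matrices, so the spaces $M_K\cW$ together span $0\oplus\cQ_U$. Let
\[
\cW_0=\{\bx\in\cW:\ M_0\bx\in0\oplus\cQ_U\}.
\]
Then $\dim\cB\cW=\dim\cQ_U+\dim\cW-\dim\cW_0$. Every $\bx\in\cW_0$ satisfies $\bx_r\in\cQ_U$, $\pi\bx=0$ and $(G\bx)_v\in\F^{n_v}\otimes U_v$ for all relays $v$. Hence $\cW_0\subseteq\ker G_U$, and \eqref{eq:count} gives
\[
\nu=\dim\cD+\dim\cQ_U-\dim\cW_0\ge g+\kappa(U)\ge g+\lambda.
\]
So $\nu=g+\lambda$. The space $\cB$ has an explicit spanning set of $1+\sum_{v\in V_r}m_vn_v$ matrices, and (iii) follows from Fact~\ref{fact:nc}.

\emph{Part (ii).} By Fact~\ref{fact:nc}, for some $\ell$ the pairs $(Z,K)$ with $\rank(M_0\otimes Z+M_K)\ge\ell\nu$ form a nonempty Zariski-open set. It contains a pair with $Z$ invertible. Right multiplication by $I\otimes Z^{-1}$ gives such a pair with $Z=I_\ell$. Thus the $K$ with $\rank(M_0\otimes I_\ell+M_K)\ge\ell\nu$ form a nonempty open set. The admissible $K$ also form an open set, which contains $K=0$. At a common point of these two sets, \eqref{eq:schur} gives $\rank H(K)_U\ge\ell\lambda$. Together with (i), this proves (ii).

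\section{Proof of Lemma \ref{lem:wired}}\label{app:wired}
\begin{fact}[\cite{Iwata95}; see also \cite{Hirai22}]\label{fact:IM}
Let $M=(\xi_{ab}M_{ab})$ be a block matrix. Suppose that each $M_{ab}$ is a matrix over a field $\F$ with at most two rows and at most two columns, and that the $\xi_{ab}$ are independent indeterminates. Then
\[
\rank M=\min\Big\{\sum_b\operatorname{codim}Y_b+\sum_a\dim\sum_bM_{ab}Y_b\Big\},
\]
where each $Y_b$ ranges over the subspaces of the coordinate space of column block $b$.
\end{fact}

By symmetry it suffices to treat $\Gamma_1$. Lemmas~\ref{lem:labels} and \ref{lem:rank}(i) give $\rank\Gamma_1\le\mu_1$. For the reverse inequality, let $E=\overline{\F}_q^{\,2}$ and use the terminal labels \eqref{eq:labels}.

Form a matrix $M$ with one column block $\mathbf z_e$ for each edge $e$. The block ranges over $U_{s_i}$ if $e$ leaves $s_i$, and over $E$ otherwise. There are two kinds of row blocks:
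\begin{itemize}
\item for each edge $e$ leaving a relay $v$, the block $\xi_e\mathbf z_e-\sum_{e'\text{ into }v}\xi_{ee'}\mathbf z_{e'}\in E$;
\item for each edge $e$ entering $t_i$, the block $\xi'_e\mathbf z_e$ modulo $U_{t_i}$.
\end{itemize}
All the $\xi$'s are independent indeterminates. Let $n$ be the number of edges leaving relays. Eliminating their blocks in topological order gives
\[
\rank M=2n+\rank\Gamma_1,
\]
where the code has the algebraically independent local coefficients $\xi_{ee'}/\xi_e$.

Take subspaces $Y_e$ attaining the minimum in Fact~\ref{fact:IM}. For each relay $v$ put $U_v=\sum_{e\text{ into }v}Y_e$. Write $\delta(X,Y)=\dim(X+Y)-\dim Y$. This function satisfies $\delta(X,Z)\le\delta(X,Y)+\delta(Y,Z)$. We collect the terms of the minimum that belong to an edge $e=uv$:
\begin{itemize}
\item If $u$ is a relay, the column block and the first kind of row block contribute $2+\delta(U_u,Y_e)$.
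\item If $u$ is a source, the column block contributes $\delta(U_u,Y_e)$.
\item If $v$ is a destination, the second kind of row block contributes $\delta(Y_e,U_v)$. If $v$ is a relay, then $\delta(Y_e,U_v)=0$.
\end{itemize}
It follows that
\[
\rank\Gamma_1=\sum_{e=uv}\big(\delta(U_u,Y_e)+\delta(Y_e,U_v)\big)\ge\sum_{e=uv}\delta(U_u,U_v)=\kappa(U),
\]
where the last equality holds because $G_U$ is a direct sum over edges.

Replace every label that is a line other than $\alpha,\beta,\gamma$ by $\alpha$. Between two lines, $\delta$ is $0$ if they are equal and $1$ otherwise. All other values of $\delta$ depend only on dimensions. So the replacement does not increase $\kappa(U)$, and Lemma~\ref{lem:labels} gives $\rank\Gamma_1\ge\mu_1$.

\end{document}
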